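# A Sharp Threshold for Making the Gradient Small in Nearly Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Luo showed that an $\epsilon$-stationary point of a smooth convex-concave function can be found with $\tilde{\mathcal O}(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ stochastic gradients. We determine how much nonconvexity this guarantee tolerates. Suppose the gradient operator violates monotonicity by at most $\omega(r)$ between points at distance $r$, and let $\epsilon_\omega=(\int_0^D\omega(r)^2\,dr/r)^{1/2}$. We construct minimax problems on which every randomized algorithm needs exponentially many exact gradients to reach accuracy $c\,\epsilon_\omega$. Conversely, a new variant of recursive anchoring reaches every accuracy $\epsilon\ge C\epsilon_\omega$ at the convex-concave cost. For a uniform violation $\delta$, the threshold is $\delta\sqrt{\log(LD/\delta)}$. The same ideas give the exact order of the minimal displacement of almost nonexpansive maps in Hilbert space.

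## 1 Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),$$
where $f$ is $L$-smooth and is accessed through a stochastic first-order oracle (SFO) with variance $\sigma^2$. Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. The goal is a point with $\|F(z)\|\le\epsilon$, given that a stationary point lies within distance $D$ of the initial point.

For convex-concave $f$, Chen and Luo (2024) introduced the recursive anchored iteration (RAIN), which uses $\tilde{\mathcal O}(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ SFO calls. This matches the lower bounds of Foster et al. (2019) and Yoon and Ryu (2021) up to logarithms. Later work handles constraints (Alacaoglu, 2026) and gives simpler methods (Lee and Kim, 2026; Yoon and Loizou, 2026), again for monotone $F$. Chen and Luo also treat two nonconvex-nonconcave classes, both of which become convex-concave after passing to the saddle envelope.

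For general smooth objectives, constrained minimax optimization requires exponentially many queries (Daskalakis et al., 2021; Bernasconi et al., 2026). We ask where the transition occurs. To measure nonconvexity, we assume
$$\langle F(z)-F(z'),z-z'\rangle\ge-\omega(\|z-z'\|)\,\|z-z'\|\qquad\text{for all }z,z'. \tag{1}$$
The choice $\omega(r)=\mu r$ describes weakly-convex-weakly-concave functions (Liu et al., 2021). There a single regularization reaches accuracy $\mathcal O(\mu D)$; see Diakonikolas (2025) for related results on mildly expansive maps. A bounded modulus $\omega\le\delta$ gives approximately monotone operators in the sense of Jofré et al. (1998). This includes convex-concave functions perturbed by a $(\delta/2)$-Lipschitz function.

The analysis of RAIN suggests what may happen for bounded $\omega$. Its recursive anchoring lemma bounds the final gradient by a sum of errors, one for each of $\log(LD/\epsilon)$ length scales. Under (1), each scale contributes an error of order $\delta$, which leads to accuracy $\delta\log(LD/\delta)$. For minimization, accuracy $\mathcal O(\delta)$ is attainable (Remark 5.1), so one might expect the sum to be an artifact of the proof.

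In this paper, we show that the errors at different scales do accumulate, for every algorithm, and that at best they add in squares. The threshold is
$$\epsilon_\omega\triangleq\Big(\int_0^D\omega(r)^2\,\frac{dr}{r}\Big)^{1/2}.$$
Above a constant multiple of $\epsilon_\omega$, the problem is as easy as a convex-concave one, up to logarithms. Below a smaller constant multiple, no dimension-free bound exists, even without noise. Table 1 summarizes the results. We are not aware of an earlier characterization of this threshold.

**Table 1.** Complexity of finding an $\epsilon$-stationary point under (1). Here $d=d_x+d_y$ and $k=\lceil\log_2(LD/\epsilon_\omega)\rceil$.

| Modulus | Accuracy | Complexity | Reference |
|---|---|---|---|
| $\omega=0$ | any $\epsilon$ | $\tilde\Theta(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ | Chen and Luo (2024) |
| any $\omega$ | $\epsilon\ge C\epsilon_\omega$ | $\tilde{\mathcal O}(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ | Theorem 4.1 |
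| any $\omega\ne0$ | $\epsilon<c\,\epsilon_\omega$ | at least $e^{\Omega(d/k)}/k$, even if $\sigma=0$ | Theorem 5.1 |

## 2 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean. For a random vector we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde{\mathcal O}$ hides a fixed power of $\log(2LD/\epsilon)$.

**Assumption 2.1 (oracle).** Each SFO call at $z$ uses fresh randomness and returns an unbiased estimate of $F(z)$ with variance at most $\sigma^2$.

**Assumption 2.2 (smoothness and initialization).** The operator $F$ is $L$-Lipschitz and has a zero $z^*$ with $\|z_0-z^*\|\le D$.

**Assumption 2.3 (nearly convex-concave).** Inequality (1) holds for a concave nondecreasing function $\omega$ with $0\le\omega(r)\le Lr$.

The bound $\omega(r)\le Lr$ costs nothing, since an $L$-Lipschitz operator satisfies (1) with modulus $Lr$. Concavity implies that $\omega(r)/r$ is nonincreasing.

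## 3 The Centered Anchored Iteration

Fix $\epsilon>0$ with $\epsilon_\omega\le\epsilon\le LD$. Define $n_0=0$ and $n_i=2^i(n_{i-1}+3i)$. Let $I\ge1$ be the least integer for which $S\triangleq n_1+\dots+n_I\ge\log_2(LD/\epsilon)$. For the levels $j=0,\dots,S$, put
$$\lambda_j=2^{j+2}\epsilon/D,\qquad \tau=\epsilon/\sqrt{S+1},\qquad G_{j,w}(z)=F(z)+\lambda_j(z-w).$$
Each anchored operator $G_{j,w}$ is strongly monotone up to an additive error.

**Lemma 3.1 (errors by scale).** There are numbers $\delta_0\ge\dots\ge\delta_S\ge\tau$ with $\sum_j\delta_j^2\le7\epsilon^2$ such that $G=G_{j,w}$ satisfies, for all $w,z,z'$,
$$\langle G(z)-G(z'),z-z'\rangle\ge\frac{\lambda_j}2\|z-z'\|^2-\frac{\delta_j^2}{\lambda_j}, \tag{2}$$
$$\lambda_j\|z-z'\|\le2\|G(z)-G(z')\|+2\delta_j. \tag{3}$$
Moreover, $G$ has a zero, and every zero lies within distance $r_w\triangleq2\|w-z_0\|+5D$ of $z_0$.

Let $J_j(w)$ be the lexicographically smallest zero of $G_{j,w}$. It is used only in the analysis. The subroutine $\mathrm{SEG}(w,j)$ of Section 4 returns $\hat z$ with
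$$\lambda_j^2\,\mathbb E\|\hat z-J_j(w)\|^2\le17\delta_j^2. \tag{4}$$

**Definition 3.1 (transfer).** A *transfer* from level $a$ to level $b\ge a$ is a randomized map $w\mapsto w^+$. Its *residual* is $R=G_{a,w}(J_b(w^+))$. It has *error* $s$ if $\|R\|_{\rm rms}\le s$ for every input $w$.

Thus a transfer replaces a sub-problem by a better conditioned one whose solution nearly solves the first. One stage of RAIN corresponds to $w^+=(w+\mathrm{SEG}(w,j))/2$, which has error $\mathcal O(\delta_j)$. Nothing in its analysis prevents the residuals of successive stages from pointing in the same direction. Algorithm 1 addresses this by moving the new anchor until the residual has nearly zero mean.

**Algorithm 1.** $\mathrm{Center}(w,a,K,\mathcal Q)$. Here $K\ge8$ is a power of two, and $\mathcal Q$ is a transfer from level $a+\log_2K$ to level $b$.

1. Set $\beta=(K-1)\lambda_a$ and $c_0=\mathrm{SEG}(w,a)$.
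2. For $t=0,\dots,K^2-1$:
   - $w_t^+=\mathcal Q\big((w+(K-1)c_t)/K\big)$ and $\hat Z_t=\mathrm{SEG}(w_t^+,b)$;
   - $\hat R_t=\lambda_b(w_t^+-\hat Z_t)+\lambda_a(\hat Z_t-w)$;
   - $c_{t+1}=c_t-\hat R_t/(K\beta)$.
3. Return $w_t^+$ for a uniformly random $t$.

**Lemma 3.2 (centering lemma).** Suppose $\mathcal Q$ has error $s$, and let $A^2=s^2+64K\delta_a^2$. View Algorithm 1 as a transfer from $a$ to $b$. For every input $w$, its output and residual satisfy
$$\|R\|_{\rm rms}\le\Big(1+\frac2K\Big)A,\qquad\|\mathbb ER\|\le\frac{3A}{\sqrt K},\qquad\lambda_a\|J_b(w^+)-J_a(w)\|_{\rm rms}\le\frac{2A}{\sqrt K}.$$

**Lemma 3.3 (orthogonal anchoring lemma).** Compose consecutive calls of Algorithm 1, where the $l$-th call has parameters $K_l,A_l$ in Lemma 3.2. The composition has error
$$\Big(1+6\big(\textstyle\sum_lK_l^{-1}\big)^{1/2}\Big)\big(\textstyle\sum_lA_l^2\big)^{1/2}.$$

Nesting Algorithm 1 once per level would multiply the cost by a power of $LD/\epsilon$. We therefore nest it sparsely. Let $\mathcal Q_0$ be the identity, which has error $0$. For $i\ge1$, a *rank-$i$ block* starting at level $a$ is $\mathrm{Center}(\cdot,a,8^i,\mathcal Q_{i-1})$, with $\mathcal Q_{i-1}$ started at level $a+3i$. Let $\mathcal Q_i$ be the composition of $2^i$ consecutive rank-$i$ blocks. It advances $n_i$ levels.

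**Algorithm 2.** Centered RAIN.

1. Starting from $w=z_0$ at level $0$, apply $\mathcal Q_1,\mathcal Q_2,\dots,\mathcal Q_I$ in turn.
2. Return $\mathrm{SEG}(w,S)$ for the resulting $w$.

**Connection to Related Work.**

- Geometrically increasing regularization is due to Allen-Zhu (2018) for minimization and to Chen and Luo (2024) for minimax problems. Lemma 3.3 takes the place of their triangle inequality.
- The anchor update is a damped hybrid proximal extragradient step (Solodov and Svaiter, 1999). Damping keeps the first factor in Lemma 3.2 close to one, which allows the recursion.

## 4 Complexity Analysis for Centered RAIN

The subroutine $\mathrm{SEG}(w,j)$ runs stochastic extragradient on $G_{j,w}$ from $z_0$, with stepsize and iteration count
$$\eta=\min\Big\{\frac1{4(L+\lambda_j)},\frac{\tau^2}{\lambda_j\sigma^2}\Big\},\qquad\Big\lceil\frac4{\eta\lambda_j}\ln\frac{\lambda_jr_w}\tau\Big\rceil.$$
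It returns the projection of the last iterate onto the ball of radius $r_w$ around $z_0$.

**Lemma 4.1 (SEG).** The output of $\mathrm{SEG}(w,j)$ satisfies (4) for every $w$.

**Theorem 4.1 (upper bound).** Suppose Assumptions 2.1–2.3 hold, and let $\epsilon>0$ satisfy $\epsilon_\omega\le\epsilon\le LD$. Algorithm 2 returns $\hat z$ with $\|F(\hat z)\|_{\rm rms}\le C\epsilon$, using
$$\tilde{\mathcal O}\big(\sigma^2\epsilon^{-2}+LD\epsilon^{-1}\big)$$
SFO calls.

The algorithm does not need to know $\omega$, and it applies to any operator satisfying the assumptions. Its complexity is optimal up to logarithms, because the class contains all convex-concave functions. The hidden power of the logarithm is much larger than that of RAIN, and we have not optimized it.

## 5 The Lower Complexity Bounds

Our main result shows that the restriction on $\epsilon$ in Theorem 4.1 is necessary for every modulus.

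**Theorem 5.1 (lower bound).** Let $\omega\not\equiv0$ be as in Assumption 2.3, and let $k=\lceil\log_2(LD/\epsilon_\omega)\rceil$. For every $T\ge1$ there are dimensions with $d_x+d_y\le Ck\log(2kT)$ for which the following holds. For every randomized algorithm making $T$ queries, some $C^\infty$ function $f$ satisfies Assumptions 2.2 and 2.3 and
$$\mathbb P\big(\|\nabla f(\hat z)\|\ge c\,\epsilon_\omega\big)\ge3/4,$$
where $\hat z$ is the output. This holds even if each query returns $f$ and all its derivatives exactly.

Evaluating the integral gives the two main special cases.

**Corollary 5.1.** For $\omega(r)=\mu r$ with $\mu\le L$, the threshold is $\epsilon_\omega=\mu D/\sqrt2$. For $\omega(r)=\min\{\delta,Lr\}$ with $\delta\le LD$, it is
$$\epsilon_\omega=\delta\sqrt{\tfrac12+\ln(LD/\delta)}.$$

**Remark 5.1.** There is no such accumulation in minimization. Take $\lambda=4\omega(D)/D$. The function $f+\frac\lambda2\|\cdot-z_0\|^2$ has a minimizer within $\mathcal O(D)$ of $z_0$, so gradient descent reduces its gradient to $\omega(D)$ in $\mathcal O(L^2D^2/\omega(D)^2)$ steps. The argument behind (3) then gives $\|\nabla f\|=\mathcal O(\omega(D))$.

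The proof of Theorem 5.1 places one hard problem at each scale $2^{-j}D$, in orthogonal subspaces. Their gradients add in squares. Their violations of monotonicity do not add, provided that each problem is monotone at distances much larger than its own scale. This requirement rules out the easy construction that hides a stationary point in a constant field. We use the following building block instead.

Call unit vectors $v=(v_3,\dots,v_N)$ in $\mathbb R^m$, with $N\ge10$, *admissible* if $|\langle v_i,v_j\rangle|\le1/100$ for $i\ne j$. We regard $\mathbb R^m$ as a subspace of $\mathbb R^{m+1}=\mathbb Re_0\oplus\mathbb R^m$. The block has variables
$$\zeta=(u,q_1,p_1,\dots,q_4,p_4)\in(\mathbb R^{m+1})^9.$$
The minimizing player controls $u$ and the vectors $(q_l+p_l)/\sqrt2$. The maximizing player controls the vectors $(q_l-p_l)/\sqrt2$. Call $\zeta$ *$n$-blind* if $|\langle v_i,y\rangle|\le\|y\|/100$ for all $i>n$ and all $y\in\{u,q_1,\dots,q_4\}$.

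**Proposition 5.1 (one scale).** To each admissible $v$ one can assign a $C^\infty$ function $h_v$ whose gradient operator $H_v$ has the following properties.

- **(a)** It is $1$-Lipschitz and has a zero of norm at most $1/2$.
- **(b)** $\langle H_v(\zeta)-H_v(\zeta'),\zeta-\zeta'\rangle\ge-\frac13\min\{\|\zeta-\zeta'\|^2,1\}$ for all $\zeta,\zeta'$.
- **(c)** If $\zeta$ is $n$-blind and $4\le n\le N-6$, then $\|H_v(\zeta)\|\ge c$, and $h_v=h_{(v_3,\dots,v_{n+6})}$ near $\zeta$.

We start from a vector field that pushes along a long hidden curve. This idea is due to Hirsch et al. (1989), and Rubinstein (2016) gave a version with constant Euclidean accuracy. The gradient of a bounded potential cannot keep pushing along such a curve. We produce the push through auxiliary variables that carry further copies of the same field.

The use of switchable copies of one hard instance inside another, with quadratic terms of both signs, is inspired by Bernasconi and Castiglioni (2026). We need an unconstrained instance with dimension-free Euclidean constants, and we construct one from scratch in Appendix C.

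## 6 Extension to Almost Nonexpansive Maps

A nonexpansive self-map of the closed unit ball $\mathcal B$ of a Hilbert space has a fixed point (Browder, 1965). In infinite dimensions, a Lipschitz self-map need not even have approximate fixed points (Benyamini and Sternfeld, 1983). Consider maps, not necessarily continuous, with
$$\|Tx-Ty\|\le\|x-y\|+\delta\qquad\text{for all }x,y. \tag{5}$$
The contraction principle gives $\inf_x\|x-Tx\|=\mathcal O(\sqrt\delta)$. Our arguments give the exact order.

**Theorem 6.1.** Let $0<\delta\le1/2$. Every $T:\mathcal B\to\mathcal B$ satisfying (5) has
$$\inf_{x\in\mathcal B}\|x-Tx\|\le C\delta\sqrt{\log(1/\delta)}.$$
On the unit ball of $\ell^2$, some Lipschitz self-map satisfying (5) has $\|x-Tx\|\ge c\,\delta\sqrt{\log(1/\delta)}$ for all $x$.

## 7 Conclusion

Under (1), the convex-concave complexity of making the gradient small persists down to accuracy of order $\epsilon_\omega$, and the problem is exponentially hard below that order. The accumulation of errors over scales in recursive anchoring is therefore intrinsic, with a square sum in place of the sum. Our two thresholds differ by a large absolute constant. The sharp constant and the best logarithmic factors above the threshold remain open.

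## Appendix A. The Proofs in Section 3

### A.1 The Proof of Lemma 3.1

Since $\omega(r)/r$ is nonincreasing, we have $\epsilon_\omega^2\ge\omega(D)^2/2$ and
$$\int_{\rho/2}^\rho\omega(r)^2\frac{dr}r\ge\frac38\,\omega(\rho)^2\qquad(\rho>0).$$
Let $\rho_j$ be the largest $r\ge0$ with $\omega(r)\ge\lambda_jr/2$. Then $\rho_j<D$, because $\omega(D)\le\sqrt2\epsilon<\lambda_0D/2$. By continuity, $\omega(\rho_j)=\lambda_j\rho_j/2$. As $\rho_{j+1}\le\rho_j$, we get
$$\rho_{j+1}=2\omega(\rho_{j+1})/\lambda_{j+1}\le\rho_j/2.$$
The intervals $(\rho_j/2,\rho_j)$ are thus disjoint, and $\sum_j\omega(\rho_j)^2\le\frac83\epsilon_\omega^2$. Set $\delta_j^2=2\omega(\rho_j)^2+\tau^2$. Then $\sum_j\delta_j^2\le7\epsilon^2$.

For $r>\rho_j$ we have $r\omega(r)\le\lambda_jr^2/2$. For $r\le\rho_j$ we have $r\omega(r)\le\rho_j\omega(\rho_j)\le\delta_j^2/\lambda_j$. This proves (2). With $X=\lambda_j\|z-z'\|$ and $Y=\|G(z)-G(z')\|$, inequality (2) gives $X^2\le2XY+2\delta_j^2$, which implies (3).

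By (2), $\langle G(z),z-z^*\rangle>0$ on large spheres around $z^*$. Brouwer's theorem therefore gives a zero. For any zero $z$, apply (3) with $z'=z^*$ and use $\delta_j\le\lambda_0D$. This gives $\|z-z^*\|\le2\|w-z^*\|+2D$, and hence $\|z-z_0\|\le r_w$. ∎

### A.2 The Proof of Lemma 3.2

Write $\lambda=\lambda_a$, $\delta=\delta_a$ and $z=J_a(w)$. Define
$$Z_t=J_b(w_t^+),\qquad R_t=G_{a,w}(Z_t),\qquad e_t=c_t-z,\qquad\Delta_t=\hat R_t-R_t.$$
Since $F(Z_t)=\lambda_b(w_t^+-Z_t)$, we have $\Delta_t=(\lambda_b-\lambda)(Z_t-\hat Z_t)$. By (4), $\mathbb E\|\Delta_t\|^2\le17\delta^2$.

The residual of the $t$-th call of $\mathcal Q$ is $P_t=R_t+\beta(Z_t-c_t)$, so $\mathbb E\|P_t\|^2\le s^2$. Expanding $\|P_t\|^2$, applying (2), and applying Young's inequality give, respectively,
$$\begin{aligned}
2\beta\langle R_t,c_t-Z_t\rangle&=\|R_t\|^2+\beta^2\|Z_t-c_t\|^2-\|P_t\|^2,\\
2\beta\langle R_t,Z_t-z\rangle&\ge\beta\lambda\|Z_t-z\|^2-2K\delta^2,\\
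2\beta\langle\Delta_t,e_t\rangle&\ge-\beta^2\|Z_t-c_t\|^2-\tfrac{\beta\lambda}2\|Z_t-z\|^2-(2K-1)\|\Delta_t\|^2.
\end{aligned}$$
The left sides sum to $2\beta\langle\hat R_t,e_t\rangle$. The anchor update gives
$$K\beta^2(\|e_t\|^2-\|e_{t+1}\|^2)=2\beta\langle\hat R_t,e_t\rangle-\|\hat R_t\|^2/K.$$
Using $\|\hat R_t\|^2\le2\|R_t\|^2+2\|\Delta_t\|^2$, we obtain
$$K\beta^2(\|e_t\|^2-\|e_{t+1}\|^2)\ge\Big(1-\frac2K\Big)\|R_t\|^2+\frac{\beta\lambda}2\|Z_t-z\|^2-\|P_t\|^2-2K\delta^2-2K\|\Delta_t\|^2.$$
By (4), $\frac{\beta^2}K\mathbb E\|e_0\|^2\le17K\delta^2\le A^2$. Take expectations and average over the $K^2$ steps:
$$\Big(1-\frac2K\Big)\|R\|_{\rm rms}^2+\frac{\beta\lambda}2\|J_b(w^+)-z\|_{\rm rms}^2+\frac{\beta^2}K\|e_{K^2}\|_{\rm rms}^2\le s^2+53K\delta^2\le A^2.$$
This proves the first and third claims.

The average of the $\hat R_t$ equals $\frac\beta K(e_0-e_{K^2})$, whose rms norm is at most $2A/\sqrt K$. Hence $\|\mathbb ER\|\le2A/\sqrt K+5\delta\le3A/\sqrt K$. ∎

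### A.3 The Proof of Lemma 3.3

Let call $l$ map $w_{l-1}$ at level $a_{l-1}$ to $w_l$ at level $a_l$, and put $Z_l=J_{a_l}(w_l)$. Since $G_{a_{l-1},w_{l-1}}(Z_{l-1})=0$, its residual is
$$R_l=F(Z_l)-F(Z_{l-1})+\lambda_{a_{l-1}}(Z_l-Z_{l-1}).$$
By telescoping, the residual of the composition is
$$R=\sum_lR_l-\sum_l(\lambda_{a_{l-1}}-\lambda_{a_0})(Z_l-Z_{l-1}).$$
Split each $R_l$ into its conditional mean given the earlier calls and a martingale difference. The martingale differences are orthogonal, so Lemma 3.2 gives
$$\|R\|_{\rm rms}\le\Big(\sum_l(1+2/K_l)^2A_l^2\Big)^{1/2}+5\sum_l\frac{A_l}{\sqrt{K_l}}\le\Big(\sum_lA_l^2\Big)^{1/2}+6\sum_l\frac{A_l}{\sqrt{K_l}}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. The Proofs in Section 4

### B.1 The Proof of Lemma 4.1

Write $\lambda=\lambda_j$ and $J=J_j(w)$. One step is $z'=z-\eta g$ and $z^+=z-\eta g'$, where $g,g'$ estimate $G_{j,w}$ at $z,z'$. We have
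$$\|z^+-J\|^2=\|z-J\|^2-2\eta\langle g',z'-J\rangle+\eta^2\|g'-g\|^2-\|z'-z\|^2.$$
Take expectations and use (2), the bound $\eta\lambda\le1/4$, and
$$\eta^2\mathbb E\|g'-g\|^2\le\tfrac3{16}\mathbb E\|z'-z\|^2+6\eta^2\sigma^2,\qquad\|z'-J\|^2\ge\tfrac12\|z-J\|^2-\|z'-z\|^2.$$
This yields
$$\mathbb E\|z^+-J\|^2\le(1-\eta\lambda/2)\,\mathbb E\|z-J\|^2+2\eta\delta_j^2/\lambda+6\eta^2\sigma^2.$$
After the stated number of steps, the mean squared distance is at most $(\tau^2+4\delta_j^2+12\tau^2)/\lambda^2\le17\delta_j^2/\lambda^2$. The final projection is onto a ball containing $J$, so it does not increase the distance. ∎

### B.2 The Proof of Theorem 4.1

**Accuracy.** For $\mathcal Q_i$, the first factor in Lemma 3.3 is $1+6\cdot2^{-i}$. The product of these factors is bounded. Step 1 of Algorithm 2 is itself a composition of blocks with $\sum_lK_l^{-1}\le1/3$. Unrolling Lemmas 3.2 and 3.3 shows that its residual satisfies
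$$\|R\|_{\rm rms}^2\le C\sum_{i=1}^I8^i\sum_{a\in\mathcal A_i}\delta_a^2,$$
where $\mathcal A_i$ is the set of levels at which a rank-$i$ block starts, at any depth of the recursion.

Every element of $\mathcal A_i$ is at least $n_{i-1}$, and distinct elements differ by more than $n_{i-1}$. The windows $\{a-n_{i-1},\dots,a\}$ are therefore disjoint subsets of $\{0,\dots,S\}$. Since $\delta_j$ is nonincreasing,
$$\sum_{a\in\mathcal A_i}\delta_a^2\le\frac{7\epsilon^2}{n_{i-1}+1}.$$
We have $n_i\ge2^{i(i+1)/2}$ for $i\ge1$, so $\sum_i8^i/(n_{i-1}+1)$ converges. Hence $\|R\|_{\rm rms}\le C\epsilon$.

Let $Z=J_S(w)$ for the final $w$, so that $R=G_{0,z_0}(Z)$. Applying (3) to $Z$ and $z^*$ gives
$$\|F(Z)\|\le\|R\|+\lambda_0\|Z-z^*\|+\lambda_0D\le3\|R\|+3\lambda_0D+2\delta_0.$$
Finally, $\lambda_S\ge L$ and (4) give $\|F(\hat z)-F(Z)\|_{\rm rms}\le5\delta_S$. Thus $\|F(\hat z)\|_{\rm rms}\le C\epsilon$.

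**Cost.** If $I\ge2$, then $n_I\le2n_{I-1}^2$ and $S-n_I<\log_2(LD/\epsilon)$. So $S=\mathcal O(\log^2(2LD/\epsilon))$.

The number $\mathcal N_i$ of SEG calls in $\mathcal Q_i$ satisfies $\mathcal N_0=0$ and $\mathcal N_i=2^i(1+64^i(\mathcal N_{i-1}+1))$. Hence $\mathcal N_i+1\le2^{8i}(\mathcal N_{i-1}+1)$ and $\mathcal N_i\le n_i^8$. There are at most $S^8+1$ calls in total.

Each call or anchor update multiplies the largest value of $\|\cdot-z_0\|+D$ among the stored points by at most $2^{S+3}$. Therefore $\ln(\lambda_jr_w/\tau)=\mathcal O(S^9)$ on every sample path. Also,
$$\frac1{\eta\lambda_j}\le4+\frac{LD}\epsilon+(S+1)\frac{\sigma^2}{\epsilon^2}.$$
Multiplying these bounds proves the claim. ∎

## Appendix C. The Proofs in Section 5

Call a smooth map *tame* if its derivatives of each order $i\ge1$ are bounded in operator norm by a constant depending only on $i$. In particular, the bounds do not depend on $m$, $N$ or $v$.

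### C.1 A Field Along a Hidden Curve

**The curve.** Fix a smooth nondecreasing $\alpha$ with $\alpha(s)=s$ for $s\le2$ and $\alpha(s)=3$ for $s\ge4$. Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(-2,2)$, has $\varphi'>0$ on $(-2,0)$, and has $\varphi(1/2)\ge1/2$. Define
$$\Gamma(s)=\alpha(s)e_0+\sum_{i=3}^N\varphi(s-i)v_i.$$
At most four terms of the sum are nonzero, so $\Gamma$ is tame. For $s\le1$ we have $\Gamma(s)=se_0$.

We claim that, for an absolute constant $\kappa_0>0$,
$$\|\Gamma(s')-\Gamma(s)\|\ge\kappa_0\min\{s'-s,1\}\qquad(s<s'\le N-2). \tag{6}$$
If $s\le3/2$, the $e_0$ coordinate proves this. Otherwise choose $i\in\{3,\dots,N\}$ with $s'-i\in[-3/2,-1/2)$. The function $\varphi$ is nondecreasing on $(-\infty,0]$, and $\varphi'$ has a positive minimum on $[-7/4,-1/2]$. Hence $\varphi(s'-i)-\varphi(s-i)\ge c\min\{s'-s,1/4\}$. The difference in (6) involves at most eight of the vectors $v_j$, whose Gram matrix is at least $\frac14I$. This proves (6). In particular, $\|\Gamma'\|\ge\kappa_0$.

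**The tube.** For a small absolute constant $r_0\le1/100$, let
$$\mathcal T=\{\Gamma(s)+u^\perp:\ -4<s<N-2,\ \ u^\perp\perp\Gamma'(s),\ \ \|u^\perp\|<7r_0\}.$$
Points of $\mathcal T$ have norm at most $8$, and $\mathcal T$ contains the ball of radius $r_0$ around $0$.

The representation of $u\in\mathcal T$ is unique. Indeed, by (6) two parameters for $u$ differ by at most $14r_0/\kappa_0$. Both are critical points of $t\mapsto\frac12\|u-\Gamma(t)\|^2$, and for small $r_0$ this function has second derivative at least $\kappa_0^2/2$ between them.

By the implicit function theorem, $\mathcal T$ is open and $s=s(u)$ is smooth. With $\varrho=\|u^\perp\|/r_0$, we have
$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle u^\perp,\Gamma''(s)\rangle},\qquad\nabla\varrho^2=\frac{2u^\perp}{r_0^2}.$$
The denominator lies between two positive absolute constants, so $s$ and $\varrho^2$ are tame on $\mathcal T$. Fix an absolute constant $K_1$ with $K_1\|\nabla s\|\ge9$ on $\mathcal T$.

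Define the terminal region $\mathcal Z=\{u\in\mathcal T:s\ge N-5\}$, and the following subsets of $\mathcal T$:
$$\begin{aligned}
\mathcal C_-&=\{\varrho\le1,\ -1\le s\le N-5\}&&\subset\ \mathcal S_-=\{\varrho<2,\ -2<s<N-4\},\\
\mathcal C_+&=\{4\le\varrho\le5,\ 1\le s\le N-5\}&&\subset\ \mathcal S_+=\{3<\varrho<6,\ \tfrac12<s<N-4\}.
\end{aligned}$$
The open sets $\mathcal S_-$ and $\mathcal S_+$ are disjoint. Choose smooth cutoffs with values in $[0,1]$ as follows.

- $\chi_\pm$ equals $1$ on $\mathcal C_\pm$ and vanishes outside $\mathcal S_\pm$.
- $\tilde\chi$ equals $1$ on $\mathcal S_-\cup\mathcal S_+$ and vanishes outside $\mathcal T_0=\{\varrho\le6.5,\ -3\le s\le N-3\}$.
- $\chi_0(s)$ equals $1$ on $[-1,N-5]$, vanishes outside $(-2,N-4)$, and is nondecreasing on $[-2,-1]$.

Each cutoff is a product of fixed functions of $s$, of $s-N$ and of $\varrho^2$, so it is tame. The set $\mathcal T_0$ is closed, since by (6) a convergent sequence in it has bounded parameters. Thus functions supported in $\mathcal T_0$ extend smoothly by zero.

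**The potential.** Fix a smooth nonincreasing $\gamma$ with $\gamma'=-1$ on $[0,16]$ and $\gamma=0$ on $[25,\infty)$. Set
$$\Phi(u)=\tfrac12\|u\|^2-\chi_0(s)\gamma(\varrho^2).$$
Call $\pi\in\mathbb R$ a *valid push* at $u$ if both of the following hold:

- $\pi\le0$ when $u\in\mathcal S_-$, $\pi\ge0$ when $u\in\mathcal S_+$, and $\pi=0$ otherwise;
- $|\pi|\ge K_1$ when $u\in\mathcal C_-\cup\mathcal C_+$.

Outside $\mathcal T$ we read $\pi\nabla s$ as $0$.

**Lemma C.1.** If $u\notin\mathcal Z$ and $\pi$ is a valid push at $u$, then $\|\nabla\Phi(u)+\pi\nabla s\|\ge r_0$.

*Proof.* Outside $\mathcal T$ the vector is $u$, whose norm is at least $r_0$. Inside $\mathcal T$ it equals
$$u+(\pi-\chi_0'\gamma)\nabla s+2r_0^{-2}\chi_0|\gamma'|\,u^\perp.$$

Suppose first that $s\le1$. Then $u=se_0+u^\perp$ and $\nabla s=e_0$.

- If $\varrho\ge1$, the component orthogonal to $e_0$ has norm at least $\|u^\perp\|\ge r_0$.
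- If $\varrho\le1$, the $e_0$ component is at most $s+\pi$. This is at most $-1$, because $\pi\le0$, and $\pi\le-9$ when $s\ge-1$.

Suppose next that $1\le s<N-5$. Then $\chi_0=1$ and $\chi_0'=0$.

- If $\varrho\le1$ or $4\le\varrho\le5$, the component along $\nabla s$ has absolute value at least $9-8=1$.
- If $1\le\varrho\le4$, the component along $u^\perp$ is at least $2/r_0-8\ge1$.
- If $\varrho\ge5$, then $\gamma'=0$ and $\pi\ge0$. Since $\alpha'\ge0$, the $e_0$ component is at least $\langle u,e_0\rangle\ge1-7r_0$. ∎

In particular, the field
$$V=\nabla\Phi+K_1(\chi_+-\chi_-)\nabla s$$
has norm at least $r_0$ outside $\mathcal Z$. The map $W(u)=V(u)-u$ is bounded, tame and supported in $\mathcal T_0$.

### C.2 Producing the Push from a Gradient

Fix a smooth radial cutoff $\psi$ of the identity map, with $\psi(p)=p$ for $\|p\|\le1$, $\psi(p)=0$ for $\|p\|\ge2$, and $\|\psi(p)\|\le\|p\|$. Fix a smooth, radially nondecreasing function $Q$ of $\|p\|$ that equals $\frac12\|p\|^2$ for $\|p\|\le2$ and is constant for $\|p\|\ge3$. For $t\in[0,1]$ and $M\in\mathbb R$, define
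$$g(t,M;q,p)=\langle p,q\rangle+t\langle\psi(p),W(q)\rangle+MQ(p).$$
Note that $\partial_Mg=Q(p)\ge0$.

**Lemma C.2.** Suppose $\|\nabla_{q,p}\,g\|\le\nu\le r_0/2$. Then:

1. $|\partial_tg|\le C_1/(1+|M|)$ for an absolute constant $C_1$.
2. If $t=0$, then $\partial_Mg\le\nu^2$.
3. If $t=1$, $|M|\le1$ and $q\notin\mathcal Z$, then $\partial_Mg\ge r_0^2/8$.

*Proof.* If $\partial_tg=\langle\psi(p),W(q)\rangle$ is nonzero, then $\|p\|<2$ and $\|q\|\le8$. In that case
$$Mp=\nabla_pg-q-t\,D\psi(p)^\top W(q)$$
is bounded. So $(1+|M|)\|p\|\le C$, which proves part 1.

If $t=0$, then $p=\nabla_qg$, which proves part 2.

In part 3, $\|p\|<r_0/2$ would give $\|\nabla_pg\|=\|V(q)+Mp\|>r_0/2$. Hence $\|p\|\ge r_0/2$, and $Q(p)\ge r_0^2/8$. ∎

The plan is to increase $M$ while $t>0$, to switch $t$ rapidly only where $|M|$ is large, and to reset $M$ while $t=0$.

### C.3 The Proof of Proposition 5.1

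**The function.** Fix a smooth $4$-periodic $\bar t:\mathbb R\to[0,1]$ equal to $1$ on $[-5/4,5/4]$ and to $0$ on $[3/2,5/2]$. Let $\Lambda\ge2$ be a constant chosen below. Let $\bar M$ be smooth, odd and $4$-periodic, with
$$\bar M(\theta)=\theta\ \text{ on }[-1,1],\qquad\bar M'\ge0\ \text{ on }[-3/2,3/2],\qquad\bar M(5/4)=\Lambda.$$
Identify the four indices $l$ with the pairs $(\varsigma,o)\in\{-,+\}\times\{0,2\}$, and set
$$t_l(u)=\chi_\varsigma(u)\,\bar t(\Lambda s+o),\qquad M_l(u)=\varsigma\,\tilde\chi(u)\,\bar M(\Lambda s+o).$$
For a constant $K_2\ge1$, also chosen below, define
$$h(\zeta)=K_2\Phi(u)+\sum_{l=1}^4g\big(t_l(u),M_l(u);q_l,p_l\big).$$

**No small gradients outside the terminal region.** Suppose that $\|\nabla h(\zeta)\|\le\nu\le r_0/2$ and that none of $u,q_1,\dots,q_4$ lies in $\mathcal Z$. Lemma C.2 applies to each summand. The $l$-th summand contributes
$$\partial_tg\,\nabla t_l+\partial_Mg\,\nabla M_l$$
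to $\nabla_uh$.

For the first term, we have $\nabla t_l=\bar t\,\nabla\chi_\varsigma+\Lambda\chi_\varsigma\bar t'\,\nabla s$. Wherever $\chi_\varsigma\bar t'\ne0$, we have $|M_l|\ge\Lambda$. Part 1 of Lemma C.2 therefore gives
$$\|\partial_tg\,\nabla t_l\|\le C_2,$$
where $C_2$ does not depend on $\Lambda$ or $\bar M$. Now fix, in this order,
$$K_2=(4C_2+5)/r_0,\qquad\Lambda=8K_1K_2/r_0^2,$$
then $\bar M$, and then an absolute constant $\nu\in(0,r_0/2]$ with $\nu^2\sup\|\nabla M_l\|\le1$.

For the second term there are two cases.

- If $t_l(u)=0$, its norm is at most $1$ by part 2.
- If $t_l(u)>0$, then $u\in\mathcal S_\varsigma$, $\tilde\chi=1$ near $u$, and $\bar M'(\Lambda s+o)\ge0$. The term equals $\varsigma\Lambda\bar M'Q(p_l)\nabla s$, which is a nonnegative multiple of $\varsigma\nabla s$.

If $u\in\mathcal C_\varsigma$, then one of the two phases $\Lambda s+o$ lies in $[-1,1]$ modulo $4$. For that index, $t_l=1$, $|M_l|\le1$ and $\bar M'=1$. By part 3, the multiple is then at least $\Lambda r_0^2/8=K_1K_2$.

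It follows that $\nabla_uh$ is within $4(C_2+1)$ of $K_2(\nabla\Phi+\pi\nabla s)$ for a valid push $\pi$. Lemma C.1 gives
$$\|\nabla_uh\|\ge K_2r_0-4(C_2+1)=1>\nu,$$
a contradiction. Thus $\|\nabla h\|>\nu$ unless one of $u,q_1,\dots,q_4$ lies in $\mathcal Z$.

**Property (c).** Let $y\in\mathcal T$ have $s(y)\ge n+1$, and let $i$ be an integer nearest to $s(y)$. Then $n<i\le N$ and
$$\langle v_i,y\rangle\ge\tfrac12-\tfrac3{100}-7r_0>\|y\|/100.$$
So each of the five vectors of an $n$-blind point either lies outside $\mathcal T$ or has $s<n+1\le N-5$. In particular, none lies in $\mathcal Z$, which gives the gradient bound.

The curve built from $(v_3,\dots,v_{n+6})$ agrees with $\Gamma$ for $s\le n+5$. Its tube is $\{y\in\mathcal T:s<n+4\}$, and its cutoffs agree with the original ones for $s<n+1$. Both sets of cutoffs vanish near every point outside $\mathcal T$. Hence the two versions of $\Phi,W,t_l,M_l$ agree near each of the five vectors, and the two versions of $h$ agree near $\zeta$.

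**Properties (a) and (b).** The function $h$ is the sum of a tame function and the quadratic
$$\frac{K_2}2\|u\|^2+\sum_l\langle p_l,q_l\rangle=\frac{K_2}2\|u\|^2+\frac12\sum_l\Big(\Big\|\frac{q_l+p_l}{\sqrt2}\Big\|^2-\Big\|\frac{q_l-p_l}{\sqrt2}\Big\|^2\Big).$$
In the players' coordinates, its gradient operator is $H(\zeta)=A\zeta+B(\zeta)$. Here $I\preceq A\preceq K_2I$, and $B$ is bounded by an absolute constant $C_3$ and is $C_3$-Lipschitz.

Brouwer's theorem applied to $-A^{-1}B$ gives a zero of norm at most $C_3$. For points at distance $r$,
$$\langle H(\zeta)-H(\zeta'),\zeta-\zeta'\rangle\ge r^2-C_3r\min\{r,2\}\ge-\min\{C_3r^2,C_3^2\}.$$
Take $h_v(\zeta)=c\,h(2C_3\zeta)$ with a small absolute constant $c$. This gives (a) and (b). It preserves (c), because blindness is invariant under scaling. ∎

### C.4 The Proof of Theorem 5.1

**The instance.** Take $z_0=0$ and $D_j=2^{-j}D$. For $z=(z^{(0)},\dots,z^{(k-1)})$, define
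$$f_v(z)=\sum_{j=0}^{k-1}\omega(D_j)\,D_j\,h_v\big(z^{(j)}/D_j\big).$$
Block $j$ of its gradient operator is $\omega(D_j)H_v(z^{(j)}/D_j)$. This block has Lipschitz constant at most $\omega(D_j)/D_j\le L$ and a zero of norm at most $D_j/2$. So Assumption 2.2 holds.

Consider two points at distance $r>0$, with block distances $d_j$. By Proposition 5.1(b), the left side of (1) is at least $-\frac13\Sigma$, where
$$\Sigma=\sum_j\frac{\omega(D_j)}{D_j}\min\{d_j^2,D_j^2\}\le\frac{\omega(r)}r\sum_{D_j\ge r}d_j^2+\omega(r)\sum_{D_j<r}D_j\le3r\,\omega(r). \tag{7}$$
So Assumption 2.3 holds.

Since $LD_k\le\epsilon_\omega$, we have
$$\epsilon_\omega^2\le\ln2\sum_{j<k}\omega(D_j)^2+\frac{L^2D_k^2}2\le\sum_{j<k}\omega(D_j)^2+\frac{\epsilon_\omega^2}2.$$
By Proposition 5.1(c), $\|\nabla f_v(z)\|\ge c\,\epsilon_\omega$ whenever every block of $z$ is $(N-6)$-blind.

**The queries.** We use the standard argument with random directions (see Carmon et al., 2020). Put
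$$N_t=6t+4,\qquad N=N_{T+1},\qquad m=\lceil2\cdot10^4\ln(48kN^2)\rceil.$$
The total dimension is $9(m+1)k\le Ck\log(2kT)$. Draw $v_3,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb R^m$.

Consider a simulated run in which query $t$ is answered using the function built from $(v_3,\dots,v_{N_t})$. If that prefix is not admissible, answer zero. Count the output as query $T+1$. Query $t$ is then independent of all $v_i$ with $i>N_{t-1}$.

For $y$ independent of $v_i$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\mathbb P\big(|\langle v_i,y\rangle|>\|y\|/100\big)\le2e^{-m/(2\cdot10^4)}.$$
Take a union bound over at most $6kN^2$ such events. With probability at least $3/4$, the sequence $v$ is admissible and, for every $t\le T+1$, every block of query $t$ is $N_{t-1}$-blind.

On this event, Proposition 5.1(c) shows that each simulated answer is the true answer for $f_v$. By induction, the simulated run coincides with the real run. Its output is $(N-6)$-blind in every block, so it has gradient norm at least $c\,\epsilon_\omega$. By averaging, some fixed admissible $v$ makes this happen with probability at least $3/4$ over the algorithm's randomness. ∎

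## Appendix D. The Proof of Theorem 6.1

**Upper bound.** Extend $T$ to the whole space by first projecting onto $\mathcal B$. Then $F=\mathrm{Id}-T$ satisfies (1) with $\omega\equiv\delta$. Define
$$e(\lambda)=\sup_w\inf_z\|F(z)+\lambda(z-w)\|.$$
The step lengths of the iteration $z\mapsto(Tz+w)/2$ satisfy $d_{t+1}\le(d_t+\delta)/2$. Hence $e(1)\le2\delta$. We claim that
$$e(\lambda)^2\le e(2\lambda)^2+\delta^2/4. \tag{8}$$

Fix $w$, $s>e(2\lambda)$ and $\eta\in(0,1)$, and let $G(z)=F(z)+\lambda(z-w)$. Start from $c_0=0$. Given $c_t$, choose $Z_t$ so that $R_t=G(Z_t)$ satisfies $\|R_t+\lambda(Z_t-c_t)\|\le s$. Set $c_{t+1}=c_t-\eta R_t/\lambda$.

Since $T$ is bounded,
$$c_{t+1}=\Big(1-\eta\frac{1+\lambda}{1+2\lambda}\Big)c_t+\mathcal O(1)$$
uniformly in $t$. So $c_t$, $Z_t$ and $R_t$ are bounded sequences. Let a bar denote the average over $t<n$, with $n\to\infty$. Telescoping $c_t$ and $\|c_t\|^2$ gives
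$$\overline R=o(1),\qquad2\lambda\overline{\langle R,c\rangle}=\eta\overline{\|R\|^2}+o(1).$$
Every pair satisfies $\langle R_t-R_{t'},Z_t-Z_{t'}\rangle\ge-\delta^2/(4\lambda)$. Averaging over pairs gives
$$2\lambda\overline{\langle R,Z\rangle}\ge-\delta^2/4-o(1).$$
The choice of $Z_t$ implies $2\lambda\langle R_t,c_t-Z_t\rangle\ge\|R_t\|^2-s^2$. Therefore
$$(1-\eta)\overline{\|R\|^2}\le s^2+\delta^2/4+o(1).$$
Letting $n\to\infty$, $\eta\downarrow0$ and $s\downarrow e(2\lambda)$ proves (8).

For $k=\lceil\log_2(1/\delta)\rceil$ and $\lambda=2^{-k}$, we get $e(\lambda)\le\delta\sqrt{4+k/4}$. With $w=0$ we have $(1+\lambda)(z-Tz)=G(z)-\lambda Tz$. Hence $\inf_z\|z-Tz\|\le e(\lambda)+\delta$. Projecting $z$ onto $\mathcal B$ leaves $Tz$ unchanged and does not increase the distance to it.

**Lower bound.** The construction in Section C.1 applies unchanged with $N=\infty$ and orthonormal $v_i\in\ell^2$. Then $\mathcal Z$ is empty, so $V=\mathrm{Id}+W$ has norm at least $r_0$ everywhere. Let $B\ge1$ be an absolute bound on $\|W\|$ and on its Lipschitz constant.

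For $a>0$, put $D_j=2^ja$ for $0\le j<k$. On $(\ell^2)^k\cong\ell^2$, define
$$(Tx)^{(j)}=x^{(j)}-aV(x^{(j)}/D_j)=(1-2^{-j})x^{(j)}-aW(x^{(j)}/D_j).$$
Then $\|x-Tx\|\ge ar_0\sqrt k$ for all $x$. The map preserves the closed convex set $\mathcal K=\{x:\|x^{(j)}\|\le BD_j\text{ for all }j\}$, which lies in $\mathcal B$ if $2^kBa\le1$.

Let $x,y\in\mathcal K$ be at distance $r$, with block distances $d_j\le2BD_j$. Block $j$ of $T$ is $(1+Ba/D_j)$-Lipschitz. Summing as in (7) gives
$$\|Tx-Ty\|^2-r^2\le3B^2\sum_j\frac a{D_j}d_j^2\le12B^4\sum_j\frac a{D_j}\min\{d_j^2,D_j^2\}\le36B^4ar.$$
Thus (5) holds on $\mathcal K$ for $a=\delta/(18B^4)$, and we may take $k=\lceil\log_2(1/\delta)\rceil$.

Finally, let $P$ be the projection onto $\mathcal K$. The map $TP:\mathcal B\to\mathcal B$ satisfies (5), and
$$\|x-TPx\|\ge\|Px-TPx\|\ge ar_0\sqrt k.\qquad∎$$

## References

- A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
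- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Y. Benyamini and Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the AMS*, 1983.
- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- F. E. Browder. Fixed-point theorems for noncompact mappings in Hilbert space. *PNAS*, 1965.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25, 2024. arXiv:2208.05925.
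- C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021.
- J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.
- D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.
- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- A. Jofré, D. T. Luc, and M. Théra. ε-subdifferential and ε-monotonicity. *Nonlinear Analysis*, 1998.
- S. Lee and D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
- M. Liu, H. Rafique, Q. Lin, and T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. *JMLR*, 2021.
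- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.
- M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.
- T. Yoon and N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.
- T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. In *ICML*, 2021.
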